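# How Many Traces Does Exploration Need? A Sharp Threshold for List Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm is strongly list replicable if its *trace*, the sequence of policies it executes, and its returned policy together lie in a short list with high probability. The known lower bound on the list size comes entirely from the returned policy. We ask how long the list must be when only the trace is constrained. For tabular MDPs with $S$ states, $A$ actions and a long horizon $H$, we prove a sharp threshold at $D=S(A-1)H$. With $(1-\gamma)D$ traces, finding a near-optimal policy takes $\exp(\Omega(\gamma^2H))$ episodes. With $D+1$ traces, $\exp(\widetilde O(\sqrt H))$ episodes suffice. More generally, for $SH\le k\le D$, the optimal number of episodes with $k$ traces is $(\Theta(SAH/k))^H$. The lower bound rests on a direct product theorem for continuous maps from a product of simplices to a low-dimensional complex. We prove it by running a second-order descent simultaneously over all points of the complex.

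## 1 Introduction

Two runs of a learning algorithm see different samples and usually behave differently. *List replicability* (Dixon et al., 2023; Chase et al., 2023) limits this variation: on each instance, the outcome must lie with high probability in a list of size $k$ that depends only on the instance.

Zhang et al. (2025) brought this notion to probably approximately correct (PAC) RL. Their weak form constrains the returned policy, and their strong form also constrains the trace. The trace matters when the executed policies affect people, as in a clinical trial. They give a strongly list replicable algorithm with $k=O(S^3AH^3)$ and polynomial sample complexity. They also prove that $k=\Omega(SAH)$ is necessary, already for the weak form, when the error and the failure probability are $O(1/(SAH))$.

That lower bound says nothing about the trace. A learner for bandits, or one with a generative model, can collect its data on a fixed schedule, and so has a single trace. The same holds in online RL if exponentially many episodes are allowed. Efficient exploration must be adaptive, but adaptivity alone does not create many traces: a deterministic algorithm has one trace on each deterministic MDP. This leads to our question.

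> *If the returned policy is unconstrained, how many traces does efficient exploration need?*

One might expect a small answer. An explorer may try many policies, and it only needs one of them to reach each state with a small probability. We show that this freedom saves almost nothing.

**Theoretical Contributions.** Call an algorithm *$k$-trace replicable* if its trace lies in a list of size $k$ with high probability. Let $D=S(A-1)H$, the dimension of the space of randomized Markov policies. The informal statements below assume that $S$ is large, the failure probability is small, and $H\gg\log A\cdot\log(SAH)$. Our main result is a lower bound.

**Theorem 1.1** (Informal version of Theorem 5.4). *For fixed $\gamma\in(0,1)$, every $(1-\gamma)D$-trace replicable algorithm that returns a $\frac13$-optimal policy needs $\exp(\Omega(\gamma^2H))$ episodes.*

Our second result shows that $D$ cannot be replaced by anything larger.

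**Theorem 1.2** (Informal version of Theorem 6.5). *For every integer $1\le m\le A$, there is an $(S(m-1)H+1)$-trace replicable PAC algorithm that uses $(A/m)^H\exp(\widetilde O(\sqrt H))$ episodes.*

The two results also determine the trade-off below the threshold, up to a constant factor in the base of the exponential.

**Theorem 1.3** (Informal version of Corollary 6.6). *For $1\le k\le D$, the optimal number of episodes $N^*(k)$ of a $k$-trace replicable PAC algorithm satisfies*
$$N^*(k)^{1/H}=\Theta\Big(\frac{SAH}{SH+k}\Big).$$

The lower bound applies to every strongly list replicable algorithm. It also applies to estimating the optimal value, where it separates the two forms of replicability: with polynomially many episodes, the weak list size is $2$ and the strong list size is $\Omega(SAH)$.

Our upper bound at the threshold is subexponential. We do not prove that polynomially many episodes suffice there.

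## 2 Related Work

The closest work is Zhang et al. (2025). We use their model, and our hard instances extend the chain with which they illustrate the instability of greedy planning. Traces were studied earlier for bandits by Chen et al. (2025), whose lower bound comes from requiring sublinear regret. Chen et al. (2026) show that estimating $d$ coin biases with list size $k\in[d+1,2^d]$ takes $\widetilde\Theta(d^2/(\epsilon^2\log k))$ samples. There, lists of size at most $d$ are impossible. In our problem every list size is possible, and short lists have an exponential price.

Another line of work restricts how often a learner adapts. Passive data collection needs exponentially many samples (Xiao et al., 2022). Efficient exploration needs a number of deployments that grows almost linearly with $H$ (Huang et al., 2022; Barnea et al., 2026). These results count the updates within one run. They do not bound the number of different runs on one MDP.

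Lower bounds for list replicability usually apply a theorem of Sperner, KKM or Borsuk–Ulam type (Dixon et al., 2023; Chase et al., 2023, 2024). In those arguments a list element is one hypothesis. Here it is a collection of up to exponentially many policies, any one of which may succeed. The nearest topological results we know are Karasev's (2012) central point theorem for a single simplex, the Lebesgue-type theorems for products of Karasev (2014) and Crabb (2023), and Gromov's (2003) waist inequality. We know of no earlier statement that gives the exponential decay of Theorem 5.3 up to the full dimension.

We borrow several ideas. Moving orthogonally to a gradient, in a direction found by counting eigenvalues, comes from discrepancy minimization (Lovett and Meka, 2015; Levy et al., 2017) and Hessian descent (Subag, 2021). That a low-dimensional family can be pushed past points of high index is a classical principle of min-max theory (Lazer and Solimini, 1988). Our algorithm uses the summary of Misra and Gries (1982), a logarithmic coverage objective as in Li et al. (2024), and a variant of the secluded partitions of Vander Woude et al. (2022).

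## 3 Preliminaries

**Notations.** We write $[N]=\{0,\dots,N-1\}$ and $x_+=\max\{x,0\}$. The set of distributions on $X$ is $\Delta(X)$. Logarithms are natural. A *polyhedron* is the union of a finite simplicial complex in Euclidean space.

For a probability vector $u$, let $u_{(m)}$ be its $m$-th largest entry, or $0$ if it has fewer than $m$ entries. Its Misra–Gries summary is $\mathrm{MG}_m(u)=(u-u_{(m)})_+$. The summary has at most $m-1$ nonzero entries, and $\mathrm{MG}_m$ is $2$-Lipschitz in $\ell_\infty$. For $z=\mathrm{MG}_m(u)$ we have $1-\|z\|_1\ge m\,u_{(m)}$, so entrywise
$$z\le u\le z+\frac{1-\|z\|_1}{m}.\tag{1}$$

**Markov Decision Process.** An MDP $M$ has $S\ge2$ states, an action set $\mathcal A$ of size $A\ge2$, levels $h\in[H]$ with $H\ge2$, and a fixed initial state. Rewards are known and lie in $[0,1]$. Each triple $x=(s,a,h)$ with $h<H-1$ has an unknown next-state distribution $P(x)$. In each episode the agent executes a deterministic Markov policy and observes the trajectory. An algorithm is *$(\epsilon,\delta)$-PAC* if on every MDP, with probability at least $1-\delta$, it returns a policy $\pi$ with value $V^\pi\ge V^*-\epsilon$.

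**Occupancy Functions.** Let $d^\pi(s,h)$ and $d^\pi(s,a,h)$ be the visiting probabilities under $\pi$, and let $d^*=\max_\pi d^\pi$ entrywise. We use two standard facts about randomized Markov policies. First, their occupancy vectors form a compact convex set. Second, if $\hat d^\pi$ denotes occupancy under another transition model $\hat P$, then
$$\sum_{s,a}|\hat d^\pi(s,a,h)-d^\pi(s,a,h)|\le\sum_{x\text{ at levels}<h}d^\pi(x)\,\|\hat P(x)-P(x)\|_1.\tag{2}$$

**Trace Replicability.** An algorithm is *$(k,\delta)$-trace replicable* if for every MDP $M$ there is a list $\mathrm{Trace}(M)$ of at most $k$ policy sequences that contains the executed sequence with probability at least $1-\delta$. Strong $(k,\delta)$-list replicability implies this property.

We write $N^*(k)$ for the least $N$ such that some $(\epsilon,\delta)$-PAC, $(k,\delta)$-trace replicable algorithm always uses at most $N$ episodes.

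## 4 Overview of New Techniques

**From Short Lists to Low Dimension.** Our hard MDP consists of $S-1$ combination locks. At each level of a lock, each action lets the agent continue with an unknown probability, and some action always works. The distribution of the trace depends continuously on these probabilities. Keeping only its largest entries gives a continuous map from instances to a polyhedron of dimension about $k$, whose points are mixtures of traces. We choose, continuously for each mixture, an instance on which that mixture explores badly. Brouwer's theorem then gives an instance that is bad for its own mixture.

**Defeating All Mixtures at Once.** A single mixture is easy to defeat: at each level, make its least likely action the only one that works. The difficulty is to choose continuously. Resolving the levels one at a time is costly, because a tie at one level affects the choices at all later levels.

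We instead start from the lock in which all actions work and harden all levels together. A trace computation shows that our potential function curves downward in many directions as long as many actions still work. If these directions outnumber the dimension of the polyhedron, we can follow one of them continuously at every point. The descent therefore continues until the number of spare working actions is comparable to that dimension.

**The Algorithm.** We split the horizon into blocks of about $\sqrt H$ levels. We explore a block uniformly, fix a policy on it, and never revise that policy. Each block loses a polynomial factor in coverage. We compress the policy to $m-1$ nonzero numbers per state and level, which loses a factor $A/m$ per level. An online rounding rule then adds at most one trace for each nonzero number.

## 5 Hardness Result

The set of *locks* of length $L$ is
$$\mathcal P=\{p=(p_j)_{j\in[L]}:\ p_j\in[0,1]^{\mathcal A},\ \max\nolimits_a p_j(a)=1\}.$$
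Normalizing each $p_j$ to have sum one is a homeomorphism from $\mathcal P$ to $\Delta(\mathcal A)^L$. A distribution $\mu$ on action sequences passes the lock $p$ with probability
$$\mathrm{pass}(\mu,p)=\sum_{\mathbf a\in\mathcal A^L}\mu(\mathbf a)\prod_{j\in[L]}p_j(a_j).$$

Our bounds use the rate function
$$I(m)=\log\frac Am+(m-1)\log\frac{1-1/m}{1-1/A}\quad(1<m\le A),\qquad I(m)=0\quad(m>A).$$
It satisfies
$$I(m)\ge\log\frac{A}{em},\qquad I(m)\ge\frac14\Big(\frac{(A-m)_+}{A-1}\Big)^2.\tag{3}$$
The first bound follows from $(m-1)\log(1-1/m)\ge-1$. The second follows from $I(A)=I'(A)=0$ and $I''(m)=\frac1{m(m-1)}\ge\frac1{2(A-1)^2}$ on $(1,A)$.

Our first lemma selects a direction continuously. All proofs for this section are in Appendix A.

**Lemma 5.1.** *Let $Y$ be a polyhedron of dimension less than $K$, and let $(Q_y)_{y\in Y}$ be a continuous family of quadratic forms on $\mathbb R^r$. Suppose that $Q_y$ has at least $K$ positive eigenvalues for all $y$ in a closed set $Y_0$. For every $\eta>0$ there is a continuous $v:Y\to\mathbb R^r$ such that $\|v\|_2\le1$ and $Q_y(v(y))\ge-\eta$ on $Y$, and $\|v\|_2=1$ on $Y_0$.*

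The next lemma is the main step. It defeats a low-dimensional family of strategies with a continuous family of locks.

**Lemma 5.2.** *Let $Y$ be a polyhedron of dimension less than $K$, and let $y\mapsto\mu_y\in\Delta(\mathcal A^L)$ be continuous. For every $\eta>0$ there is a continuous $p:Y\to\mathcal P$ such that for all $y$,*
$$\mathrm{pass}(\mu_y,p(y))\le\exp\big(-L\,I(1+K/L)\big)+\eta.$$

With several locks, the available dimension is divided among them.

**Theorem 5.3** (Direct product theorem). *Let $Y$ be a polyhedron of dimension less than $K$. Let $f:\mathcal P^C\to Y$ and $\mu^1,\dots,\mu^C:Y\to\Delta(\mathcal A^L)$ be continuous. Then there are $\mathbf p=(p^1,\dots,p^C)\in\mathcal P^C$ and an index $i$ such that*
$$\mathrm{pass}\big(\mu^i_{f(\mathbf p)},p^i\big)\le\exp\big(-L\,I(1+\lceil K/C\rceil/L)\big).$$

We can now state the lower bound.

**Theorem 5.4.** *Let $\epsilon<1/2$, $0<\delta\le1/10$ and $L=H-\lceil\log_A(S-1)\rceil-2\ge1$. Suppose that an $(\epsilon,\delta)$-PAC, $(k,\delta)$-trace replicable algorithm uses at most $N$ episodes. Then*
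$$N\ge\frac1{40}\exp\big(L\,I(\bar m)\big),\qquad\text{where}\quad\bar m=1+\frac1L\Big\lceil\frac{(1+2\delta)k}{S-1}\Big\rceil.$$
*The bound also holds in each of the following settings:*

- *the executed policies come from any finite class of randomized, history-dependent policies, whose coin flips are not part of the trace;*
- *the task is to estimate $V^*$ within $\epsilon$.*

By (3), this gives $k=\Omega(SAH)$ whenever $H\ge c\log(SN)$ for a sufficiently large absolute constant $c$.

In contrast, $V^*$ can be estimated within $\epsilon/4$ using polynomially many episodes. Rounding the estimate to the nearest multiple of $\epsilon$ leaves at most two possible outputs. This is the separation between the weak and strong forms mentioned in the introduction.

## 6 Trace Replicable RL Algorithm

Fix an integer $1\le m\le A$ and $\epsilon,\delta\in(0,1)$. Set
$$n=SAH,\qquad\ell=\Big\lceil\sqrt{H\log n/\log A}\Big\rceil,\qquad B=\lceil(H-1)/\ell\rceil,\qquad\Lambda=(4n)^{11}.$$
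For $0\le b\le B$, let $r_b=\min\{b\ell,H-1\}$ and $\eta_b=\epsilon\Lambda^{b-B}$. For $b\ge1$, *block $b$* consists of the levels $r_{b-1}\le h<r_b$.

We first define a *reference policy* $\bar\pi$ that depends only on $M$. Let $X_b$ be the set of triples at levels at most $r_b$. Let $G_b$ be the unique maximizer of
$$\sum_{x\in X_b}\log(G(x)+\eta_b)$$
over occupancy vectors $G=(d^\pi(x))_{x\in X_b}$ of randomized Markov policies. It depends only on the transitions in blocks $1,\dots,b$. For $h$ in block $b$, define
$$\bar\pi_h(a\mid s)\propto G_b(s,a,h)+\eta_b.\tag{4}$$

The first two lemmas show that the reference policy explores well and is stable. All proofs for this section are in Appendix B.

**Lemma 6.1.** *For every state $s$ and $0\le b\le B$, we have $d^{\bar\pi}(s,r_b)\ge n^{-b}\big(d^*(s,r_b)-4n^2\eta_b\big)$.*

**Lemma 6.2.** *Suppose that a model $\hat P$ satisfies $|\hat d^\pi(x)-d^\pi(x)|\le\xi$ for all $\pi$ and $x\in X_b$. Then on block $b$, the reference policies of $\hat P$ and $P$ differ by at most $2\sqrt{2n\xi/\eta_b}$ in each entry.*

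The next lemma rounds numbers as they arrive.

**Lemma 6.3.** *Given $\hat z_1,\dots,\hat z_r\in[0,1]$ with $r\le n$, define successively*
$$c_i=\Big\lfloor n\hat z_i+\frac14+\frac{c_1+\dots+c_{i-1}}{2n^2}\Big\rfloor.\tag{5}$$
*Then $|c_i-n\hat z_i|\le3/4$. Moreover, if $z\in[0,1]^r$ has $d$ nonzero entries, the inputs with $\|\hat z-z\|_\infty<1/(4n^3)$ produce at most $d+1$ distinct sequences $c$.*

The last lemma replaces a randomized policy by deterministic ones, without knowledge of the MDP.

**Lemma 6.4.** *Let $\chi$ be a randomized Markov policy, let $\beta\in(0,1)$, and let $T=\lceil32n^2\log(24n/\beta)/\beta\rceil$. There are deterministic policies $\pi^1,\dots,\pi^T$ such that, for every transition model and every triple $x$ with $d^\chi(x)\ge\beta$, we have $\frac1T\sum_td^{\pi^t}(x)\ge\beta/8$.*

Let $\mathrm{Det}(\chi)$ be the lexicographically first such sequence. We do not claim that it can be computed efficiently.

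---

**Algorithm 1: Trace Replicable Exploration**

1. Set $\rho=\frac{m}{A(1+2/H)}$, $\ \beta=\eta_0\rho^Hn^{-B}A^{-\ell}$ and $W=\lceil2(S+\log(2n/\delta))/\eta_0^2\rceil$.
2. For phases $b=1,\dots,B$:
   - Let $\chi_b$ follow $\tilde\pi$ on blocks $1,\dots,b-1$ and play uniformly afterwards. Execute each policy of $\mathrm{Det}(\chi_b)$ for $W$ episodes.
   - For each triple $x$ in block $b$, let $\hat P(x)$ be the empirical distribution from its first $W$ visits in this phase. If it has fewer visits, choose $\hat P(x)$ arbitrarily.
   - Compute the reference policy $\hat\pi$ of $\hat P$ on block $b$. Set $\hat z_{s,h}=\mathrm{MG}_m(\hat\pi_h(\cdot\mid s))$.
   - Round the entries $\hat z_{s,h}(a)$ in a fixed order by (5), carrying over the running sum from earlier phases. Let $\tilde z_{s,h}(a)$ be the result divided by $n$.
   - On block $b$, define $\tilde\pi_h(a\mid s)\propto\tilde z_{s,h}(a)+\frac{1-\|\tilde z_{s,h}\|_1}{A}+\frac2n$.
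3. Return an optimal policy for $\hat P$.

---

The weights defining $\tilde\pi$ are nonnegative, since $\|\tilde z_{s,h}\|_1\le1+A/n$. The rewards are used only in the last step.

**Theorem 6.5.** *Algorithm 1 is $(\epsilon,\delta)$-PAC and $(S(m-1)H+1,\delta)$-trace replicable. Its number of episodes is at most*
$$\Big(\frac Am\Big)^H\exp\Big(O\big(\sqrt{H\log A\log n}\big)\Big)\cdot\mathrm{poly}(n,1/\epsilon)\cdot\log\frac2\delta.$$

Combining Theorems 5.4 and 6.5 gives the threshold and the trade-off.

**Corollary 6.6.** *Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. Suppose that $S\to\infty$, $\delta\to0$ and $\log A\cdot\log(SAH)+\log\log(1/\delta)=o(H)$. Then*
$$N^*\big(\lfloor(1-\gamma)D\rfloor\big)\ge e^{(\gamma^2/4-o(1))H},\qquad N^*(D+1)\le e^{o(H)}.$$
*Moreover, uniformly over $1\le k\le D$,*
$$\Big(\frac1e-o(1)\Big)\frac{SAH}{SH+k}\ \le\ N^*(k)^{1/H}\ \le\ (2+o(1))\frac{SAH}{SH+k}.$$

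## 7 Conclusion

Exploration has its own list complexity, even when the returned policy is unconstrained. For long horizons, the sample complexity changes from exponential to subexponential at $(1+o(1))S(A-1)H$ traces.

We leave two questions. The first is whether $O(SAH)$ traces suffice with polynomially many episodes. The second is the exact base of the exponential below the threshold, which our bounds determine within a factor of $2e$.

## A Missing Proofs in Section 5

We use Brouwer's fixed point theorem and two facts about semialgebraic sets (van den Dries, 1998, Chapter 4). Projections do not increase dimension. A set whose fibers over an $a$-dimensional base have dimension at most $b$ has dimension at most $a+b$.

**Proof of Lemma 5.1.** Identify quadratic forms with symmetric matrices. Choose a piecewise linear family $Q'$ that is within $\eta$ of $Q$ in operator norm. Since $Y_0$ is compact, we can choose it so close that $Q'_y$ still has $K$ positive eigenvalues on $Y_0$. The positive part $R_y=\frac12\big(Q'_y+\sqrt{(Q'_y)^2}\big)$ is continuous and semialgebraic in $y$.

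The set
$$\{(y,b)\in Y\times\mathbb R^r:\ \operatorname{rank}R_y\ge K,\ R_yb=0\}$$
has dimension at most $(K-1)+(r-K)<r$. Hence some $b\in\mathbb R^r$ lies outside its projection. For this $b$, the vector $R_yb$ is nonzero on $Y_0$.

Let $c=\min_{y\in Y_0}\|R_yb\|_2>0$, with $c=1$ if $Y_0$ is empty. Set $v(y)=R_yb/\max\{c,\|R_yb\|_2\}$. The norm conditions hold. Since $v(y)$ lies in the range of $R_y$, we have $Q'_y(v(y))\ge0$, and so $Q_y(v(y))\ge-\eta$. ∎

**Proof of Lemma 5.2.** By mixing in an arbitrarily small amount of the uniform distribution, we may assume that every $\mu_y$ has full support. For $\sigma\in\Delta(\mathcal A)^L$ and $\theta\in(0,1]$, define
$$F(y,\sigma,\theta)=\log\sum_{\mathbf a}\mu_y(\mathbf a)\prod_j\big(A\sigma_j(a_j)\big)^\theta,\qquad\mathcal D(\sigma)=\sum_{j,a}\sigma_j(a)\log\big(A\sigma_j(a)\big).$$
The function $\mathcal D$ is continuous, with values in $[0,L\log A]$.

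Since $A\max_a\sigma_j(a)\ge1$, the lock $p_j=(\sigma_j/\max_a\sigma_j(a))^\theta$ satisfies $\mathrm{pass}(\mu_y,p)\le e^{F(y,\sigma,\theta)}$. It therefore suffices to find $\theta$ and a continuous $\sigma(y)$ that make $F$ uniformly small. We start from $\theta=1$ and uniform $\sigma$, where $F=0$, and alternate the two moves described in Steps 1 and 2.

*Step 1: lowering $\theta$.* For $0<\theta'<\theta$, let $\sigma'_j\propto\sigma_j^{\theta/\theta'}$. Then $(A\sigma'_j)^{\theta'}=(A\sigma_j)^\theta/Z_j$, where
$$\log Z_j=\theta'\log\mathbb E_{a\sim\sigma_j}\big(A\sigma_j(a)\big)^{\theta/\theta'-1}\ge(\theta-\theta')\,\mathbb E_{a\sim\sigma_j}\log\big(A\sigma_j(a)\big)$$
by Jensen's inequality. Hence
$$F(y,\sigma',\theta')\le F(y,\sigma,\theta)-(\theta-\theta')\mathcal D(\sigma).\tag{6}$$

*Step 2: perturbing $\sigma$.* Let $\nu$ be the distribution proportional to $\mu_y(\mathbf a)\prod_j\sigma_j(a_j)^\theta$. It is continuous in $(y,\sigma,\theta)$. For $v\in\mathbb R^{[L]\times\mathcal A}$, put $u_j=v_j-\mathbb E_{\sigma_j}v_j$. Define a linear form $g$ and a quadratic form $q$ by
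$$g(v)=\mathbb E_\nu\sum_ju_j(a_j),\qquad q(v)=\sum_j\mathrm{Var}_\nu\big(v_j(a_j)\big)-\theta\,\mathrm{Var}_\nu\Big(\sum_jv_j(a_j)\Big).$$

For $\|v\|_2\le1$ and $0<t\le1/4$, the vectors $\sigma^{tv}_j=\sigma_j\cdot(1+tu_j)$ are distributions. Taylor expansion gives
$$\begin{aligned}F(y,\sigma^{tv},\theta)-F(y,\sigma,\theta)&=\log\mathbb E_\nu\prod_j\big(1+tu_j(a_j)\big)^\theta\\&=\theta t\,g(v)-\frac{\theta t^2}2\sum_j\mathbb E_\nu u_j^2+\frac{\theta^2t^2}2\mathrm{Var}_\nu\Big(\sum_ju_j\Big)+O(t^3)\\&\le\theta t\,g(v)-\frac{\theta t^2}2\,q(v)+O(t^3).\end{aligned}\tag{7}$$
Throughout this proof, the constant in $O(t^3)$ depends only on $L$ and $A$.

*Step 3: counting directions.* Let $m_j=|\operatorname{supp}\sigma_j|$ and $d=\sum_j(m_j-1)$. Consider the vectors $v$ such that each $v_j$ is supported on $\operatorname{supp}\sigma_j$ and $\mathbb E_\nu v_j(a_j)=0$. They form a space of dimension $d$. The marginals of $\nu$ have the same supports as the $\sigma_j$, so $\sum_j\mathrm{Var}_\nu(v_j)$ defines an inner product on this space.

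Choose an orthonormal basis in which each vector is supported on a single level. The positive semidefinite form $\mathrm{Var}_\nu(\sum_jv_j)$ equals $1$ on each basis vector, so its trace is $d$. At most $\theta d$ of its eigenvalues are therefore at least $1/\theta$. It follows that $q$ has at least $(1-\theta)d$ positive eigenvalues.

Define the continuous function
$$\kappa(\theta)=L\Big(\log\frac{A}{1+K/((1-\theta)L)}\Big)_+\quad(0\le\theta<1),\qquad\kappa(1)=0.$$
The entropy of $\sigma_j$ is at most $\log m_j$, so
$$\mathcal D(\sigma)\ge\sum_j\log\frac A{m_j}\ge L\log\frac A{1+d/L}.$$
If $\mathcal D(\sigma)<\kappa(\theta)$, then $(1-\theta)d>K$, and so $q$ has at least $K+1$ positive eigenvalues.

Fix $\zeta\in(0,1/2)$. The set of $(y,\sigma,\theta)$ with $\theta\in[\zeta,1]$ and $\mathcal D(\sigma)\le\kappa(\theta)-\zeta$ is compact. Hence there is $\lambda>0$ such that $q$ has $K+1$ eigenvalues larger than $\lambda$ on this whole set.

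*Step 4: one round.* Let $t>0$ be small and put $\omega=\zeta\lambda t^2/(2L\log A)$. Suppose that we have a continuous $\sigma(y)$ at some $\theta\ge2\zeta$. Let
$$Y_0=\{y:\mathcal D(\sigma(y))\le\kappa(\theta)-\zeta\},\qquad Q_y(v)=q(v)-\lambda\|v\|_2^2-t^{-4}g(v)^2,$$
where $q$ and $g$ are taken at $(y,\sigma(y),\theta)$. Restricting to the kernel of $g$ shows that $Q_y$ has at least $K$ positive eigenvalues on $Y_0$.

Apply Lemma 5.1 with error $t$. The resulting $v=v(y)$ has $q(v)\le\|v\|_2^2\le1$, so
$$q(v)\ge\lambda\|v\|_2^2-t,\qquad g(v)^2\le2t^4.$$
Replace $\sigma$ by $\sigma^{tv}$. By (7), this decreases $F$ by at least $\omega L\log A\cdot\|v\|_2^2-O(t^3)$. Then lower $\theta$ to $\theta-\omega$ as in Step 1. Both moves preserve continuity in $y$. There are two cases.

- If $y\in Y_0$, then $\|v\|_2=1$. The first move decreases $F$ by at least $\omega\kappa(\theta)-O(t^3)$, and the second does not increase it.
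- If $y\notin Y_0$, then $\mathcal D(\sigma^{tv})\ge\kappa(\theta)-2\zeta$ for all sufficiently small $t$, by uniform continuity of $\mathcal D$. The first move increases $F$ by at most $O(t^3)$. By (6), the second decreases it by at least $\omega(\kappa(\theta)-2\zeta)$.

Thus the round decreases $F$ by at least $\omega(\kappa(\theta)-2\zeta)-O(t^3)$ at every $y$.

*Step 5: summing the rounds.* Repeat until $\theta<2\zeta$. The constants $\lambda$ and $\omega$ are the same in all rounds. There are at most $1/\omega$ rounds, so the total error $O(t^3)/\omega$ tends to zero with $t$. Uniformly in $y$, we end with
$$F\le-\int_{2\zeta}^1\kappa(\theta)\,d\theta+2\zeta+o(1)\qquad(t\to0).$$

Since $\zeta$ is arbitrary, it remains to check that $\int_0^1\kappa=L\,I(m)$ for $m=1+K/L$. Both sides vanish if $m\ge A$. Otherwise, substituting $s=1-\theta$ gives
$$\frac1L\int_0^1\kappa=\int_{\frac{m-1}{A-1}}^1\log\frac{As}{s+m-1}\,ds=\Big[s\log(As)-(s+m-1)\log(s+m-1)\Big]_{\frac{m-1}{A-1}}^1=I(m).\qquad∎$$

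**Proof of Theorem 5.3.** Fix $\eta>0$. Triangulate $Y$ so finely that each $\mu^i$ varies by at most $\eta$ in $\ell_1$ on each simplex. Pass to the barycentric subdivision, and color each vertex by the dimension of the simplex whose barycenter it is. There are at most $K$ colors, and the vertices of each new simplex have distinct colors.

Split the colors into $C$ groups of size at most $K'=\lceil K/C\rceil$. The vertices with colors in group $i$ span a subcomplex $Y_i$, possibly empty, of dimension less than $K'$. Lemma 5.2, applied to $\mu^i$ on $Y_i$, gives a map $\phi_i:Y_i\to\mathcal P$.

Grouping barycentric coordinates writes each $y\in Y$ as $\sum_it_i(y)\,y_i$. Here the $t_i$ are continuous, nonnegative and sum to one. Wherever $t_i>0$, the point $y_i\in Y_i$ is continuous in $y$ and lies in a common simplex with $y$.

Identify $\mathcal P$ with the convex set $\Delta(\mathcal A)^L$ and fix a point $p^\circ$ in it. Define
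$$\Phi_i(y)=\alpha_i\,\phi_i(y_i)+(1-\alpha_i)\,p^\circ,\qquad\alpha_i=\min\{1,Ct_i(y)\},$$
with $\Phi_i(y)=p^\circ$ if $t_i(y)=0$. The map $\Phi=(\Phi_i)_i:Y\to\mathcal P^C$ is continuous. By Brouwer's theorem, $\Phi\circ f$ has a fixed point $\mathbf p$.

At $y=f(\mathbf p)$, some index $i$ has $t_i(y)\ge1/C$, and then $p^i=\phi_i(y_i)$. Hence
$$\mathrm{pass}(\mu^i_y,p^i)\le\mathrm{pass}\big(\mu^i_{y_i},\phi_i(y_i)\big)+\eta\le e^{-L\,I(1+K'/L)}+2\eta.$$
The continuous function $\min_i\mathrm{pass}(\mu^i_{f(\mathbf p)},p^i)$ attains its minimum on $\mathcal P^C$, so letting $\eta\to0$ proves the claim. ∎

**Proof of Theorem 5.4.** We allow the executed policies to come from any finite class as in the statement.

*The instances.* Let $C=S-1$ and $h_0=\lceil\log_AC\rceil$. The states are $1,\dots,C$ and an absorbing state $\bot$. The reward is $1$ at level $H-1$ in states other than $\bot$, and $0$ otherwise. For $\mathbf p\in\mathcal P^C$, define $M_{\mathbf p}$ as follows.

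- The first $h_0$ steps follow a fixed deterministic $A$-ary tree, which lets the agent choose any state $i\in\{1,\dots,C\}$ at level $h_0$. There are enough states, because $A^h<C$ for $h<h_0$.
- At level $h_0+j$ with $j\in[L]$, action $a$ keeps the agent in state $i$ with probability $p^i_j(a)$. Otherwise the agent moves to $\bot$.
- At level $h_0+L=H-2$, every action leads to $\bot$.

Let $M^{i,a}_{\mathbf p}$ be the same MDP, except that action $a$ in state $i$ at level $H-2$ stays in $i$. Its optimal value is $1$, since every level of a lock has an action that always works. The optimal value of $M_{\mathbf p}$ is $0$.

*Every lock must be passed.* Let $E_i$ be the event that some episode visits $(i,H-2)$. Outside $E_i$, runs on $M_{\mathbf p}$ and $M^{i,a}_{\mathbf p}$ have the same law. For two distinct actions $a$ and $a'$, the values of any policy in $M^{i,a}_{\mathbf p}$ and $M^{i,a'}_{\mathbf p}$ sum to at most $1$. Thus no policy is $\epsilon$-optimal in both, and
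$$\Pr\nolimits_{M_{\mathbf p}}[\text{not }E_i]\le2\delta.\tag{8}$$
For value estimation, (8) follows in the same way by comparing $M_{\mathbf p}$ with $M^{i,a}_{\mathbf p}$.

*The low-dimensional map.* There are finitely many possible traces. Let $u_{\mathbf p}$ be the distribution of the trace on $M_{\mathbf p}$. Its entries are polynomials in $\mathbf p$. Set $K=k+\lfloor2\delta k\rfloor$.

If $u_{\mathbf p}$ has at least $K+1$ entries, then more than $2\delta k$ of the $K+1$ largest lie outside $\mathrm{Trace}(M_{\mathbf p})$. These have total mass at most $\delta$. In all cases, therefore, $(u_{\mathbf p})_{(K+1)}\le1/(2k)$. Summing over the list gives
$$\|\mathrm{MG}_{K+1}(u_{\mathbf p})\|_1\ge1-\delta-\tfrac12\ge\tfrac25.$$
Let $f(\mathbf p)$ be this summary, normalized to have sum one. Then $f$ is a continuous map into the polyhedron $Y$ of distributions supported on at most $K$ traces, which has dimension less than $K$. By (1),
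$$u_{\mathbf p}\ge\tfrac25f(\mathbf p).\tag{9}$$

*The hard instance.* For a policy $\pi$, let $\mu_{\pi,i}$ be the law of its $L$ actions in lock $i$, given that it enters this lock, in the MDP where all actions always work. Choose it arbitrarily if $\pi$ never enters lock $i$. In $M_{\mathbf p}$, the policy visits $(i,H-2)$ with probability at most $\mathrm{pass}(\mu_{\pi,i},p^i)$.

For a trace $\tau$, let $\mu_{\tau,i}$ be the average of $\mu_{\pi,i}$ over its policies, chosen arbitrarily if $\tau$ is empty. Put $\mu^i_y=\sum_\tau y(\tau)\mu_{\tau,i}$. Since $I$ is nonincreasing, Theorem 5.3 gives $\mathbf p$ and $i$ with
$$\mathrm{pass}(\mu^i_{f(\mathbf p)},p^i)\le\beta_0:=e^{-L\,I(\bar m)}.$$

For $\tau=(\pi_0,\pi_1,\dots)$, let $X(\tau)=\sum_t\mathrm{pass}(\mu_{\pi_t,i},p^i)$. Its mean under $f(\mathbf p)$ is at most $N\beta_0$. By Markov's inequality and (9), a run on $M_{\mathbf p}$ satisfies
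$$\Pr[X\le\tfrac1{10}]\ge\tfrac25(1-10N\beta_0).$$

Let $X_t$ be the partial sum of $X$ up to and including episode $t$. It is determined before that episode is run. Hence
$$\Pr[E_i,\ X\le\tfrac1{10}]\le\mathbb E\sum_t\mathbf 1[X_t\le\tfrac1{10}]\,\mathrm{pass}(\mu_{\pi_t,i},p^i)\le\tfrac1{10}.$$
With (8), this gives $\Pr[X\le\frac1{10}]\le\frac3{10}$. Comparing the two bounds yields $N\beta_0\ge1/40$. ∎

## B Missing Proofs in Section 6

The first-order optimality condition for $G_b$ says that for every $\pi$,
$$\sum_{x\in X_b}\frac{d^\pi(x)+\eta_b}{G_b(x)+\eta_b}\le|X_b|\le n.\tag{10}$$

**Proof of Lemma 6.1.** We use induction on $b$. The case $b=0$ holds because the initial state is fixed. For $b\ge1$, write $G=G_b$ and $G(s,h)=\sum_aG(s,a,h)$. By (10),
$$G(s,r_b)\ge d^*(s,r_b)/n-\eta_b.$$

By (4), on block $b$ we have
$$G(s,h)\,\bar\pi_h(a\mid s)-G(s,a,h)=\eta_b\big(1-A\bar\pi_h(a\mid s)\big).$$
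At each level, the absolute values of these differences sum to at most $2SA\eta_b$. So if we start from the distribution $G(\cdot,r_{b-1})$ and follow $\bar\pi$, the distribution at level $r_b$ is within $2n\eta_b$ of $G(\cdot,r_b)$ in $\ell_1$.

The induction hypothesis and $d^*\ge G$ give $n^{b-1}d^{\bar\pi}(s,r_{b-1})\ge G(s,r_{b-1})-4n^2\eta_{b-1}$ for all $s$. Propagating this through block $b$, and using $4n^2S\le\Lambda$, we obtain
$$n^{b-1}d^{\bar\pi}(s,r_b)\ge G(s,r_b)-2n\eta_b-4n^2S\eta_{b-1}\ge\frac{d^*(s,r_b)}n-4n\eta_b.\qquad∎$$

**Proof of Lemma 6.2.** Let $\hat G_b$ be the maximizer for $\hat P$, and put $w=G_b+\eta_b$ and $\hat w=\hat G_b+\eta_b$. Apply (10) to the policy that realizes $\hat G_b$ under $\hat P$. This gives
$$\sum_{x\in X_b}\frac{\hat w(x)}{w(x)}\le|X_b|+\frac{n\xi}{\eta_b}.$$
The same bound holds with $w$ and $\hat w$ exchanged. Add the two bounds and use $t+1/t-2\ge(\log t)^2$. We get $|\log(\hat w(x)/w(x))|\le\sqrt{2n\xi/\eta_b}$ for every $x$.

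After the normalization in (4), the logarithms of the action probabilities differ by at most twice this amount. The claim follows because the exponential is $1$-Lipschitz on $(-\infty,0]$. ∎

**Proof of Lemma 6.3.** By induction, $0\le c_i\le n$, and the offset added to $n\hat z_i$ lies in $[1/4,3/4)$. This gives the first claim.

For the second claim, we show by induction that the possible prefixes $(c_1,\dots,c_{i-1})$ have distinct sums. If a prefix has sum $\Sigma$, the argument of the floor in (5) lies in the open interval of length $1/(2n^2)$ centered at $nz_i+\frac14+\frac\Sigma{2n^2}$. These intervals are disjoint and increase with $\Sigma$. So a prefix with a larger sum never receives a smaller $c_i$, and the extended prefixes again have distinct sums.

All these intervals lie in $(nz_i,nz_i+1)$. This interval contains at most one integer, and none if $z_i=0$. Hence at most one prefix has two extensions, and every other prefix has one. If $z_i=0$, every prefix has one extension. The final number of sequences is therefore at most $d+1$. ∎

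**Proof of Lemma 6.4.** The simplex on $S$ states has an $\ell_1$-net of radius $\beta/(8H)$ and size at most $(24H/\beta)^S$. Using it for every row gives at most $(24H/\beta)^{Sn}$ *net models*. By (2), every model has a net model whose occupancies are within $\beta/8$ of its own, for all policies.

Draw $\pi^1,\dots,\pi^T$ by sampling every $\pi^t_h(s)$ independently from $\chi_h(\cdot\mid s)$. Then $\mathbb E\,d^{\pi^t}(x)=d^\chi(x)$ in every model. Fix a net model and a triple with $d^\chi(x)\ge\beta/2$. By the Chernoff bound, the average of $d^{\pi^t}(x)$ is below $\beta/4$ with probability at most $e^{-T\beta/16}$.

Since $n(24H/\beta)^{Sn}e^{-T\beta/16}<1$, some draw avoids all these events. For an arbitrary model with $d^\chi(x)\ge\beta$, passing to its net model and back gives an average of at least $\beta/4-\beta/8$. ∎

**Proof of Theorem 6.5.** Call a run *good* if, in every phase $b$, every triple $x$ in block $b$ with $d^{\chi_b}(x)\ge\beta$ satisfies $\|\hat P(x)-P(x)\|_1\le\eta_0$.

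*Most runs are good.* Condition on the earlier phases and fix such a triple. By Lemma 6.4, its expected number of visits is at least $WT\beta/8\ge4W$. By the Chernoff bound, it has fewer than $W$ visits with probability at most $e^{-W}$.

We may draw the successors of $x$ in advance, independently from $P(x)$. By Hoeffding's inequality and a union bound over sets of states, the first $W$ of them have $\ell_1$ error above $\eta_0$ with probability at most $2^Se^{-W\eta_0^2/2}$. Both failure probabilities are at most $\delta/(2n)$. A union bound over triples shows that a run is good with probability at least $1-\delta$.

*Invariants of a good run.* Let $z_{s,h}=\mathrm{MG}_m(\bar\pi_h(\cdot\mid s))$, which depends only on $M$. We prove by induction on $b$ that the following hold on block $b$:

- (a) $d^*(x)\,\|\hat P(x)-P(x)\|_1\le16n^3\eta_{b-1}$;
- (b) $\|\hat z_{s,h}-z_{s,h}\|_\infty<1/(4n^3)$;
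- (c) $\tilde\pi_h(a\mid s)\ge\rho\,\bar\pi_h(a\mid s)$.

Put $\alpha=4n^2\eta_{b-1}$. Lemma 6.1 and (c) for the earlier blocks give
$$d^*(s,r_{b-1})\le\alpha+\rho^{-H}n^B\,d^{\chi_b}(s,r_{b-1}).$$
Within block $b$, the policy $\chi_b$ plays uniformly for at most $\ell$ steps. So every triple $x$ in this block satisfies
$$d^*(x)\le S\alpha+\rho^{-H}n^BA^\ell\,d^{\chi_b}(x).$$
If $d^*(x)\ge2S\alpha$, then $d^{\chi_b}(x)\ge\beta$, and the left side of (a) is at most $\eta_0$. Otherwise it is at most $4S\alpha$. This proves (a).

By (2) and (a) for blocks $1,\dots,b$, the occupancy error of every policy at each level up to $r_b$ is at most $\xi_b=16n^4\eta_{b-1}$ in $\ell_1$. Lemma 6.2 and the Lipschitz bound for $\mathrm{MG}_m$ give
$$\|\hat z_{s,h}-z_{s,h}\|_\infty\le4\sqrt{32n^5/\Lambda}<\frac1{4n^3},$$
which is (b).

By (b) and Lemma 6.3, $\|\tilde z_{s,h}-z_{s,h}\|_\infty\le1/n$. The weight of action $a$ in the definition of $\tilde\pi$ is therefore at least
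$$z_{s,h}(a)+\frac{1-\|z_{s,h}\|_1}A\ \ge\ \frac mA\,\bar\pi_h(a\mid s),$$
where we used (1) and $m\le A$. The weights sum to $1+2A/n\le1+2/H$. This proves (c).

*Optimality and list size.* In a good run, the value of every policy is estimated within $H\xi_B\le\epsilon/2$. The returned policy is therefore $\epsilon$-optimal.

The trace is a function of the rounded sequence $c$. The vectors $z_{s,h}$ have at most $S(m-1)H$ nonzero entries in total. By (b) and Lemma 6.3, good runs produce at most $S(m-1)H+1$ traces.

*Number of episodes.* The algorithm uses $BTW$ episodes. We have $1/\eta_0=\Lambda^B/\epsilon$ and $1/\beta\le e^2(A/m)^HA^\ell n^B/\eta_0$. Hence
$$BTW\le(A/m)^H\,A^\ell\,n^{O(B)}\,\epsilon^{-4}\log(2/\delta).$$
By the choice of $\ell$, both $A^{\ell-1}$ and $n^{B-1}$ are at most $\exp(\sqrt{H\log A\log n})$. ∎

**Proof of Corollary 6.6.** Under the assumptions, $L=(1-o(1))H$ and $A^{H-L}\le SA^3=e^{o(H)}$. The bound of Theorem 6.5 becomes $(A/m)^He^{o(H)}$. In Theorem 5.4 we have
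$$\bar m\le1+(1+o(1))\frac k{SH}+o(1).$$

If $k\le(1-\gamma)D$, then $(A-\bar m)/(A-1)\ge\gamma-o(1)$. The second bound in (3) gives the first claim. Theorem 6.5 with $m=A$ gives the second.

For the trade-off, the first bound in (3) gives
$$N^*(k)\ge\frac1{40}\Big(\frac A{e\bar m}\Big)^L\ge e^{-o(H)}\Big(\frac A{e\bar m}\Big)^H,$$
which is the lower bound. For the upper bound, apply Theorem 6.5 with $m=\lceil k/(SH)\rceil\le A$. Then $S(m-1)H+1\le k$ and $2m\ge1+k/(SH)$. ∎
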